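\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent {\bf Proof:} }{\hfill$\Box$\medskip}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A large degree expansion of the reconstruction threshold for the hardcore model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the reconstruction threshold $\lambda_R(k)$ of the hardcore model on the $k$-regular tree for large $k$. As $k\to\infty$,
\[
\lambda_R(k)=c_*\ln^2k\left[1-\frac{\kappa}{(\ln\ln k)^2}\left(1+\frac{3+o(1)}{2\ln\ln\ln k}\right)\right],
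\]
where $c_*\in(2.28,e)$ and $\kappa>0$ are determined by fixed point equations which do not involve $k$. The earlier bounds, of order $\ln^2k/\ln\ln k$ from below and $(e+o(1))\ln^2k$ from above, differed by an unbounded factor. The two correction terms arise because, near the threshold, the tree recursion is close to a convolution equation on a circle of length $\ln\lambda$.
\end{abstract}

\section{Introduction}

Suppose that a spin at the root of an infinite tree is passed down the edges through independent noisy channels. The reconstruction problem is to decide whether the spins at depth $n$ retain any information about the root as $n\to\infty$. The answer determines whether the associated Gibbs measure is extremal. It is also predicted to mark the point where the solutions of a random constraint satisfaction problem break into clusters~\cite{MM}.

We treat the hardcore model with fugacity $\lambda$ on the $k$-regular tree. The best previous bounds on its threshold for large $k$ are
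\[
\frac{(\ln2-o(1))\ln^2k}{2\ln\ln k}\ \le\ \lambda_R(k)\ \le\ (e+o(1))\ln^2k .
\]
The upper bound is due to Brightwell and Winkler~\cite{BW}. The lower bound is due to Bhatnagar, Sly and Tetali~\cite{BST,BST2}, who improved Martin's bound of $e-1$~\cite{Mar}. Our main result shows that neither bound is sharp, and gives the leading term of $\lambda_R(k)$ together with the next two.

\begin{maintheorem}\label{t:main}
As $k\to\infty$, the reconstruction threshold of the hardcore model on the $k$-regular tree satisfies
\[
\frac{\lambda_R(k)}{c_*\ln^2k}=1-\frac{\kappa}{(\ln\ln k)^2}\left(1+\frac{3}{2\ln\ln\ln k}+O\Big(\frac1{(\ln\ln\ln k)^2}\Big)\right),
\]
where the constants are given by~\eqref{e:constants}. They satisfy $e^{2\sqrt2-2}\le c_*<e$ and $\kappa>0$.
\end{maintheorem}

We have no closed form for the constants, but the next theorem characterizes them. Write $\hat w(t)=\int e^{itu}w(du)$ and
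\[
j(x)=\ln(1+e^x),\quad \Gamma(x)=\tfrac14e^{-|x|/2},\quad (\Theta V)(y)=\sqrt{1-e^{-|y|}}\;V\big(\ln(e^{|y|}-1)\big).
\]

\begin{maintheorem}\label{t:const}
\begin{enumerate}[a)]
\item Exactly one symmetric probability measure $w_*$ on $\R$ satisfies
\[
\hat w_*(t)=\exp\Big(-2\int\sqrt{1+e^{-u}}\,\big(1-\cos(t\,j(u))\big)\,w_*(du)\Big),\qquad t\in\R .
\]
Moreover $\hat w_*(t)=1-a_*|t|+O(t^2)$ for some $a_*>0$.
\item Exactly one pair consisting of a real number $\kappa_0$ and an even function $V\in L^1(\R)$ with $\int V=0$ satisfies
\[
1+V=w_**\big(\Theta(1+V)+\kappa_0\Gamma\big).
\]
Moreover $\kappa_0>0$.
\end{enumerate}
\end{maintheorem}

In these terms,
\begin{equation}\label{e:constants}
\ln c_*=2\int\big(\sqrt{1+e^{-u}}-e^{-u/2}\big)\,w_*(du),\qquad \kappa=\frac{\pi a_*\kappa_0}{12}.
\end{equation}

\subsection{The Hardcore Model}

On a finite graph the hardcore model gives an independent set $I$ probability proportional to $\lambda^{|I|}$. On the $k$-regular tree we work with the translation invariant Gibbs measure generated by the following Markov chain. Let $\omega>0$ solve $\lambda=\omega(1+\omega)^{k-1}$. The root $\rho$ is occupied, written $\sigma_\rho=1$, with probability $\pi_1=\omega/(1+2\omega)$. The children of an occupied vertex are unoccupied. The children of an unoccupied vertex are occupied independently with probability $\omega/(1+\omega)$. In this parameter Theorem~\ref{t:main} places the threshold at
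\[
\omega_R=\frac1k\left[\ln k+\ln\ln k+\ln c_*-\frac{\kappa}{(\ln\ln k)^2}\Big(1+\frac{3+o(1)}{2\ln\ln\ln k}\Big)\right].
\]
We write $\p^1,\E^1$ and $\p^0,\E^0$ for probability and expectation given that the root is occupied and unoccupied, and $\sigma(L(n))$ for the spins at depth $n$.

\subsection{The reconstruction problem}

There is \emph{non-reconstruction} if $\p[\sigma_\rho=1\mid\sigma(L(n))]\to\pi_1$ in probability, and \emph{reconstruction} otherwise. Non-reconstruction is equivalent to the statement that the total variation distance between the laws of $\sigma(L(n))$ under $\p^1$ and $\p^0$ tends to zero. By~\cite[Proposition 12]{Mossel}, as applied in~\cite{BST}, there is a number $\lambda_R(k)$ with non-reconstruction for $\lambda<\lambda_R(k)$ and reconstruction for $\lambda>\lambda_R(k)$. This is the only result on reconstruction that the proof takes from the literature.

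\subsection{Related Work}

The Kesten--Stigum bound~\cite{KS} gives the exact threshold for the Ising model~\cite{BRZ,EKPS}. For large degrees it is far from the truth for the hardcore model and for colourings. For $q$-colourings Sly~\cite{Sly} showed that the critical degree is $q(\ln q+\ln\ln q+O(1))$, and Sly and Zhang~\cite{SZ} showed that reconstruction begins strictly before the leaves can determine the root.

Budzynski and Semerjian~\cite{BS} gave a non-rigorous derivation of the constant term for graph colouring and hypergraph bicolouring. They characterized it through a limiting recursion for reweighted distributions and estimated it as $0.871$. Wang, Yin, Yu and Zhang~\cite{WYYZ} recently proved the corresponding statement for random $k$-SAT, with an $o(1)$ error in the constant term. These two papers are the closest to ours. We expect that $\ln c_*$ equals their constant, although we neither prove nor use this. Their expansions stop at the order which corresponds to $c_*$.

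Our argument runs as follows. We replace the tree recursion by a Poisson version, and compare laws in the increasing concave order. This is the order of channel degradation familiar from density evolution~\cite{RU}; monotone comparisons are also used in~\cite{SZ,WYYZ}. Following the reweighting idea of~\cite{BS}, we tilt the law of the log-likelihood ratio by a square root. Once the mean posterior probability of an occupied root is below $\frac12$, we finish with a second moment contraction as in~\cite{BST}.

The main work is to determine when the Poisson recursion has a fixed point whose tilted law has bounded mass. We show that near the threshold such a fixed point nearly satisfies the limiting equation at the frequencies in $(2\pi/\ln\lambda)\mathbb Z$. An integral over frequencies is thereby replaced by a Riemann sum. The corner of $\hat w_*$ at the origin makes the two differ at order $(\ln\lambda)^{-2}$, which gives the second term of Theorem~\ref{t:main}. Optimizing over the zero frequency gives the third.

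\subsubsection*{Independent Sets in Random Regular Graphs}

For large $k$ the reconstruction threshold of the random $k$-regular graph equals that of the tree~\cite{BST2}, so Theorem~\ref{t:main} applies to it as well. In the cavity method this is the location of the clustering transition for independent sets~\cite{BKZZ}. Galanis and Zhang~\cite{GZ} showed that for large $k$, with high probability over the graph, the model can be approximately sampled in polynomial time at every $\lambda<\lambda_R(k)$. By Theorem~\ref{t:main} their algorithm covers all $\lambda\le2.28\ln^2k$ once $k$ is large.

\section{Proof of Theorem~\ref{t:main}}

We prove Theorem~\ref{t:const} along the way. We work on the tree in which every vertex has $k$ children, so that $\lambda=\omega(1+\omega)^k$. It has the same threshold as the $(k+1)$-regular tree, and changing $k$ by one does not affect the expansion.

Throughout, $\La=\ln\lambda$ is large and $M=\La/2$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants. For a measure $w$ on $\R$ we write $|w|$ for its mass and $\check w$ for its reflection in $0$.

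\subsubsection*{A Poisson recursion}

For $n\ge1$ let $r_n$ be $\omega$ times the likelihood ratio $d\p^1/d\p^0$ of $\sigma(L(n))$. Then $r_{n+1}=\lambda/\prod_{i=1}^k(1+r_n^{(i)})$, where $r_n^{(i)}$ is computed in the $i$th subtree. Let $P_n$ be the law of $\lambda/r_n$ under $\p^1$. Then $P_1=\delta_1$, and $P_{n+1}$ is the law of a product of $k$ independent copies of $1+r_n$ under $\p^0$. Under $\p^0$ the variable $r_n$ has mean $\omega$, and its law on $(0,\infty)$ is the image of $(\omega/\lambda)\,xP_n(dx)$ under $x\mapsto\lambda/x$.

For $b\ge0$ and a law $P$ on $[1,\infty)$ with finite mean, let $\cS_bP$ be the law of $\prod_i(1+\lambda/X_i)$, where $(X_i)$ is a Poisson process of intensity $b\lambda^{-1/2}xP(dx)$. This law has mean $e^{b\sqrt\lambda}$, and under it
\[
\E X^{it}=\exp\Big(b\sqrt\lambda\int\frac{(1+\lambda/x)^{it}-1}{\lambda/x}\,P(dx)\Big).
\]
The integrand is bounded and continuous, so $\cS_bP$ is weakly continuous in $(b,P)$.

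Put $u_P(y)=\int\min(x,y)P(dx)$, and write $P\preceq P'$ if $u_P\le u_{P'}$. The functions $\sqrt x$ and $x/(x+\lambda)$ are positive mixtures of the functions $\min(x,y)$, so inequalities for $u_P$ pass to their expectations.

\begin{lemma}\label{l:mono}
If $b\,u_P\le b'u_{P'}$ then $\cS_bP\preceq\cS_{b'}P'$.
\end{lemma}

\begin{proof}
Interpolate linearly between the two intensities, and let $Y_s$, $0\le s\le1$, be the resulting product. The formula for differentiating a Poisson expectation in its intensity gives
\[
\frac{d}{ds}\E\min(Y_s,y)=\lambda^{-1/2}\,\E\int\min\{\lambda Y_s,(y-Y_s)_+x\}\,(b'P'-bP)(dx).
\]
The integrand is a nonnegative multiple of $\min(x,y')$ for some $y'$, so the derivative is nonnegative.
\end{proof}

Hence $\cS_b^n\delta_1$ increases to a fixed point $P^{\min}_b$ of $\cS_b$, and $P_b^{\min}\preceq P$ for every fixed point $P$ of $\cS_{b'}$ with $b'\ge b$.

\begin{lemma}\label{l:tree}
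Suppose that $\lambda\asymp\ln^2k$ and that $k$ is large. Put $b=k\omega/\sqrt\lambda$, $\eta=k^{-1/4}$, $b_+=(1+\eta)^2b$ and $b_-=(1-\eta)b/(1+\eta)$.
\begin{enumerate}[a)]
\item If $\E\sqrt X\le k^{1/4}$ under $P^{\min}_{b_+}$, there is reconstruction.
\item If $\E[X/(X+\lambda)]\ge3/4$ under $P^{\min}_{b_-}$, there is non-reconstruction.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $k\omega=\ln k+O(\ln\ln k)$. Fix $n$ and $y$, and let $g(i)$ be the expected minimum of $y$ and a product of $i$ independent copies of $1+r_n$ under $\p^0$. Then $g(i)\le g(i+1)\le(1+\omega)g(i)$. If $n_\pm$ is Poisson with mean $(1\pm\eta)k$, it follows that
\[
\E g(n_+)\ge\p(n_+\ge k)\,g(k),\qquad \E g(n_-)\le\big(1+\E(1+\eta)^{n_--k}\big)g(k).
\]
Both prefactors are $1+O(e^{-c\sqrt k})$. Also $g(k)=u_{P_{n+1}}(y)$, and $\E g(n_\pm)$ is the same quantity for $\cS_{(1\pm\eta)b}P_n$. Lemma~\ref{l:mono} and induction give
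\[
(1+\eta)^{-1}u_{\cS_{b_-}^n\delta_1}\le u_{P_{n+1}}\le(1+\eta)\,u_{\cS_{b_+}^n\delta_1}.
\]

In case a) we get $\E^1\sqrt{\lambda/r_n}\le2k^{1/4}$ for all $n$. Non-reconstruction would force $\lambda/r_n\to\lambda/\omega\ge k$ in probability, contradicting Fatou's lemma.

In case b) we get $\E^1[r_n/(1+r_n)]\le\frac12$ for some $n$. Let $z_n=\E^0(r_n/\omega-1)^2=\E^1[r_n/\omega]-1$. The recursion gives
\[
1+z_{n+1}=\Big(\E^0\frac{1+\omega}{1+r_n}\Big)^k=\Big(1+\E^0\frac{(r_n-\omega)^2}{(1+\omega)(1+r_n)}\Big)^k .
\]
The last expectation is at most $\omega^2+\omega\E^1[r_n/(1+r_n)]$, and also at most $\omega^2z_n$. The first bound gives $z_{n+1}\le k^{1/2+o(1)}$. The second then gives $z_{i+1}\le e^{k\omega^2z_i}-1\le z_i/2$ for all $i>n$. So $z_i\to0$.
\end{proof}

\subsubsection*{Tilting a fixed point}

Let $P$ be a fixed point of $\cS_b$, let $X$ have law $P$, and put $H=\ln X$. Define
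\[
Q(dh)=b\,e^{h/2}\,\p(H\in dh),
\]
and let $N$ be the image of $Q$ under $h\mapsto\La-h$. The fixed point property says that $H$ is distributed as $\sum_ij(x_i)$, where $(x_i)$ is a Poisson process of intensity $\nu(dx)=e^{-x/2}N(dx)$. Thus
\begin{equation}\label{e:Qhat}
\hat Q(t)=b\exp\int\phi_t\,dN,\qquad \phi_t(x)=e^{-x/2}\big((1+e^x)^{1/2+it}-1\big).
\end{equation}
We have $\re\phi_t\le\phi_0\le\min(1,e^{x/2})$. Moreover
\begin{equation}\label{e:phi}
\frac{|\phi_t(x)|}{\min(1,e^{x/2})}+|\phi_t'(x)|+e^{x/2}|\phi_t(x)-e^{itx}|\le C(1+|t|).
\end{equation}

Let $J$ be the image of $\sqrt{1+e^{-x}}\,N(dx)$ under $j$. Split it as $J=J_0+J_1$ according to whether $x\le M$ or $x>M$. Let
\[
A(dh)=b\,e^{h/2}\,\p(H\in dh,\ x_i\le M\text{ for all }i),
\]
and let $A_0$ and $A_1$ be the restrictions of $A$ to $[0,M)$ and $[M,\infty)$. Then $A_0$ is also the restriction of $Q$ to $[0,M)$. The laws $Q/|Q|$ and $A/|A|$ are compound Poisson with L\'evy measures $J$ and $J_0$, and
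\begin{gather}
Q=A*\sum_{i\ge0}\frac{J_1^{*i}}{i!},\qquad \hat A(t)=b\exp\Big(-\nu(M,\infty)+\int_{x\le M}\phi_t\,dN\Big),\label{e:QA}\\
h\,Q(dh)=\big(vJ(dv)\big)*Q,\qquad h\,A(dh)=\big(vJ_0(dv)\big)*A.\label{e:mecke}
\end{gather}

\begin{lemma}\label{l:dich}
There is $C_0\ge10$ such that for $b\in[\frac12,1]$ every fixed point has either $\E X^{-1}\le e^{-\sqrt\lambda/128}$ or $|Q|\le C_0$.
\end{lemma}

\begin{proof}
Let $\vartheta=-\ln\E X^{-1}$. By the fixed point property,
\[
\vartheta=\int\frac{N(dx)}{2\cosh(x/2)}=b\sqrt\lambda\;\E\frac{X}{X+\lambda}\ge\frac{b\sqrt\lambda}2\,\p(X\ge\lambda).
\]
Let $y$ be a median of $X$. Since $\p(X\le e^\vartheta/4)\le\frac14$, the points $X_i\le y$ have total intensity at least $b\lambda^{-1/2}e^\vartheta/16$. Thin them to a subprocess of total intensity $p=\min(b\lambda^{-1/2}e^\vartheta/16,\frac14)$. The product over all other points is at least $y$ with probability at least $\frac12-p\ge\frac14$. Independently, with probability at least $p/2$ the subprocess contributes a factor of at least $\lambda/y$. So $\p(X\ge\lambda)\ge p/8$ and $\vartheta\ge\min(b^2e^\vartheta/256,\,b\sqrt\lambda/64)$. Thus either the first alternative holds or $\vartheta\le C$.

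Suppose that $\vartheta\le C$. Then $\nu(0,\infty)\le C$, and for some constant $R$ the points $x_i\le0$ contribute at most $R$ to $H$ with probability at least $\frac12$. Put $n_0=N(0,M]$ and $n_1=N(M,\La]=|A_0|$. The bound on $\vartheta$ gives $Q[0,\La+R+1]\le n_0+n_1+C$. Configurations with exactly two points in $(0,M]$ and none above $M$ contribute at least $cn_0^2$ to the left side. Also
\[
Q[0,\La+1]\ge(A_0*J_1)[0,\La+1]\ge(A_0\otimes A_0)\{h\le h'\}\ge n_1^2/2 .
\]
Hence $n_0+n_1\le C$, and~\eqref{e:Qhat} at $t=0$ bounds $|Q|$.
\end{proof}

Call a fixed point \emph{admissible} if $\frac12e^{-10}\le b\le2$ and $|Q|\le C_0$. We describe it by
\[
w=A_0*\check A_0,\qquad m=|w|-1,\qquad \mu=\frac1\La\Big(1+\int\tau\,dQ\Big),
\]
where $\tau(h)=\min(h,\La-h)_+$. The quantity $\mu\ge1/\La$ measures how much of $Q$ lies in $[0,\La]$ away from both ends. For an admissible fixed point $\E H=\int j\,d\nu\le C|Q|\le C$. So there is a constant $R_0$ with
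\begin{equation}\label{e:local}
A_0[0,R_0]\ge c,\qquad w[-R_0,R_0]\ge c .
\end{equation}
Directly from the definitions, and from~\eqref{e:mecke} for the last bound,
\begin{equation}\label{e:moment}
\int\min(v,1)J(dv)\le C,\qquad\int_0^{0.6\La}vJ(dv)\le C\La\mu,\qquad\int h\,A(dh)\le C\La\mu .
\end{equation}

\subsubsection*{The limiting equation}

Let $D(v)=v-1-\ln v$, and let $G:[0,\infty)\to(0,1]$ be the inverse of $D$ on $(0,1]$. Then $G'=-G/(1-G)$ and $G''=G/(1-G)^3$. Define a kernel, even in both variables, by
\begin{align*}
K_t(u)&=\cos tu-\re\phi_t(u)-\re\phi_t(-u)\\
&=\re\Big[e^{-u/2}-(e^{itu}+e^{u/2})\big((1+e^{-u})^{1/2+it}-1\big)\Big].
\end{align*}
The second form, used for $u\ge0$, gives $|\partial_t^i\partial_u^lK_t(u)|\le C_{i,l}(1+|t|)^{l+1}e^{-|u|/3}$. Let $\cX$ be the Banach space of even $C^2$ functions of $t$ with finite norm
\[
\|\xi\|=\sup_t\,(1+|t|)^{-4}\big(|\xi(t)|+|\xi'(t)|+|\xi''(t)|\big).
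\]
We regard $K(u)$ and $\hat K(s)=\int e^{isu}K(u)\,du$ as elements of $\cX$. Then $K$ is Lipschitz, $\hat K$ is smooth and even, and
\begin{equation}\label{e:K}
\|K(u)\|\le Ce^{-|u|/3},\qquad\|\partial_s^n\hat K(s)\|\le C_n(1+|s|)^{-3}.
\end{equation}

To $b>0$ and a finite symmetric measure $w$ we attach the functions
\[
f=\hat w,\qquad F(t)=b^2\exp\Big(2\re\int\phi_t\,dw\Big),\qquad E(t)=\int K_t\,dw-1-2\ln b .
\]
Then $F(t)\le F(0)$ and $F=e^{f-1-E}$. Consequently
\begin{equation}\label{e:DE}
D(F)=E-(f-F),\qquad D(f)=E+\ln(F/f)\quad\text{where }f>0 .
\end{equation}
The second derivative of $K_t(u)$ at $t=0$ is $\sqrt{1+e^{-u}}\,j(u)^2+\sqrt{1+e^u}\,j(-u)^2-u^2>0$. So there is $t_0\in(0,\frac12]$ such that every $w$ with $|w|\le C_0^2$ and $w[-R_0,R_0]\ge c$ has
\begin{equation}\label{e:quad}
E(t)-E(0)=\tfrac12E''(0)t^2+O(t^4)\asymp t^2\qquad(|t|\le t_0).
\end{equation}

Call $(b,w)$ a \emph{solution} if $f=F$ on $\R$. The solutions of mass one are exactly the measures satisfying the equation in Theorem~\ref{t:const}a), paired with $b=\exp(-\int\phi_0\,dw)$.

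The operator $\Theta$ enters as follows. We have $\hat\Gamma(t)=(1+4t^2)^{-1}$, and differentiation gives $\phi_t-4\phi_t''=(1+4t^2)(j')^{3/2}e^{itj}$. So $\phi_t$ is the convolution of $\Gamma$ with the right side. Substituting $y=j(x)$ gives, for every finite symmetric signed measure $v$,
\begin{equation}\label{e:Theta}
2\re\int\phi_t\,dv=(1+4t^2)\,\widehat{\Theta V}(t),\qquad V=\Gamma*v .
\end{equation}

\begin{lemma}\label{l:max}
\begin{enumerate}[a)]
\item Let $\bar w$ be a symmetric measure with $|\bar w|\le1$. If $V\in L^1$ is even and $V\ge\bar w*\Theta V$, then $V\ge0$.
\item If $(b,w)$ and $(b',w')$ are solutions with $b'\ge b$ and $|w'|\le|w|=1$, they are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The negative part satisfies $V_-\le\bar w*\Theta V_-$. Therefore
\[
\int V_-\le\int\Theta V_-=\int\big(j'(x)^{3/2}+j'(-x)^{3/2}\big)V_-(x)\,dx .
\]
The weight is strictly less than $j'(x)+j'(-x)=1$, so $V_-=0$.

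b) Both measures are multiples of symmetric infinitely divisible laws. So $\int_0^1\hat w^{1-s}(\hat w')^s\,ds$ is the Fourier transform of a symmetric measure $\bar w$ with $0<|\bar w|\le1$, and $\hat w'-\hat w$ equals this transform times $\ln\hat w'-\ln\hat w$. By~\eqref{e:Theta}, $V=\Gamma*(w'-w)$ satisfies
\[
V=\bar w*\big(\Theta V+2\ln(b'/b)\,\Gamma\big).
\]
Part a) gives $V\ge0$, while $\int V\le0$. Hence $V=0$, $w'=w$ and $b'=b$.
\end{proof}

The next lemma turns a corner of $f$ at the origin into growth of $E$ at infinity.

\begin{lemma}\label{l:decay}
Suppose that $|f(t)-1+a|t||\le C(t^2+\epsilon)$ for all $t$, where $a\ge c$ and $0\le\epsilon\le1$. Then there are constants $c',C'$ such that $E(t)-E(0)\ge|t|^{1/10}$ for $C'\le|t|\le e^{c'/\epsilon}$.
\end{lemma}

\begin{proof}
Fix a nonzero smooth even function $0\le\psi\le1$ supported in $1\le|u|\le1.2$. Using $\psi(0)=0$ and $|s|=\pi^{-1}\int(1-\cos su)u^{-2}du$,
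\[
\int\psi(u/y)\,w(du)=\frac1{2\pi}\int\hat\psi(s)f(s/y)\,ds=\frac a{\pi y}\int\frac{\psi(u)}{u^2}\,du+O(y^{-2}+\epsilon).
\]
So $w[-1.2y,-y]\ge c/y$ for $y=\ln|t|$ with $t$ in the stated range. On this interval
\[
\phi_0(u)-\re\phi_t(u)=\sqrt{1+e^{-u}}\,(1-\cos tj(u))\ge ct^2e^{3u/2}\ge c|t|^{1/5}.
\]
The claim follows from $E(t)-E(0)=f(t)-f(0)+2\int(\phi_0-\re\phi_t)\,dw$.
\end{proof}

\subsubsection*{The equation on a circle}

We return to an admissible fixed point, with $f,F,E$ attached to $b$ and $w=A_0*\check A_0$. Let $\Omega=(2\pi/\La)\mathbb Z$. The next lemma says that $f\approx F$, with a much more precise statement on $\Omega$.

\begin{lemma}\label{l:circle}
Every admissible fixed point with $\mu$ sufficiently small has the following properties, where $y_0=\mu^{-1/4}$.
\begin{enumerate}[a)]
\item $f(t)=F(t)+O((1+|t|)\mu)$ for $t\in\R$. Also $m\le C\sqrt\mu$, and $A[y,\infty)\le C(y^{-1}+\sqrt\mu)$ for $y>0$.
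\item $Q(I)\le C\mu^{3/2}$ for every unit interval $I\subset[0.45\La,0.55\La]$.
\item $|A_1|\le C\mu^{5/4}$, $A[0.9\La,\infty)\le C\mu^2$ and $A[\La-y_0,\infty)\le C\mu^{9/4}$.
\item For $s\in\Omega$ we have $f(s)-F(s)=B(s)+O((1+|s|)\mu^{9/4})$, where
\[
B=2\re\big[\hat A_1\,\overline{\hat A_0}\,(\hat A_0-1)\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The restriction of $N$ to $(-\infty,M]$ is the image under $h\mapsto\La-h$ of
\[
Q-A_0=A_1+A_0*J_1+\Big(A_1*J_1+A*\sum_{i\ge2}J_1^{*i}/i!\Big).
\]
We integrate $\phi_t(\La-h)$ against this measure, using~\eqref{e:phi}. The measure $J_1$ is the image of $\sqrt{1+e^{h-\La}}A_0(dh)$ under $h\mapsto j(\La-h)=\La-h+O(e^{-M})$. So $A_0*J_1$ contributes $\int\phi_t\,dw+O((1+|t|)e^{-M})$. With $\alpha=\int e^{(M-v)/2}J_1(dv)$, the bracket contributes $O((1+|t|)(\alpha|A_1|+\alpha^2))$. Since $\nu(M,\infty)\le Ce^{-\La/4}$, equation~\eqref{e:QA} gives
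\begin{multline}\label{e:master}
|\hat A_0(t)+\hat A_1(t)|^2=F(t)\exp\Big(2\re\int\phi_t(\La-h)A_1(dh)\\
+O\big((1+|t|)(\alpha|A_1|+\alpha^2+e^{-\La/4})\big)\Big).
\end{multline}

a) We have $|A_1|\le C\mu$ by~\eqref{e:moment}, and $\alpha\le C\mu$ since $N[M,\frac34\La]\le4\mu$. As $f=|\hat A_0|^2$ and $F$ are bounded, \eqref{e:master} gives the first claim. For $|t|\le t_0$ we have $F\ge c$, hence $f\ge c$, and~\eqref{e:DE} gives
\begin{equation}\label{e:crude}
D(f(t))-D(f(0))=E(t)-E(0)+O(\mu)\qquad(|t|\le t_0).
\end{equation}
Suppose that $m>C\sqrt\mu$ with $C$ large. By~\eqref{e:quad} and~\eqref{e:crude}, $D(f)>0$ on $[0,t_0]$, so $f>1$ there by continuity. Then $f(t_0)\le f(0)$ implies $D(f(t_0))\le D(f(0))$, contradicting the same two estimates. Hence $m\le C\sqrt\mu$.

Put $\Delta(t)=f(0)-f(t)\ge0$. Since $D''\ge c$ on the range of $f$,
\begin{equation}\label{e:convex}
c\Delta(t)^2-\frac m{1+m}\Delta(t)\le D(f(t))-D(f(0))\qquad(|t|\le t_0).
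\end{equation}
So $\Delta(t)\le C(|t|+\sqrt\mu)$. The tail bound now follows from
\begin{equation}\label{e:tail}
A[y,\infty)\le|A_1|+C\max\{\Delta(s):s\in\Omega,\ |s|\le8\pi/y\}\qquad(y\ge2R_0).
\end{equation}
To prove~\eqref{e:tail} we may assume that $y\le M$. By~\eqref{e:local}, $A_0[y,\infty)\le Cw[y/2,\infty)$. The measure $w$ lives on $[-M,M]$, and for $y/2\le|u|\le M$ the average of $\cos(2\pi nu/\La)$ over $|n|\le\lceil2\La/y\rceil$ is at most $\frac14$. Integrating against $w$ gives~\eqref{e:tail}.

b) Take $0\le\zeta\le1$ symmetric about $M$, equal to $1$ on $[0.45\La,0.55\La]$, supported in $[0.4\La,0.6\La]$, and with Lipschitz constant $20/\La$. Let $q=\zeta Q$ and $\psi(h)=\zeta(h)/h$. By~\eqref{e:mecke},
\[
\hat q(t)=\iint\psi(v+h)e^{it(v+h)}\,vJ(dv)\,Q(dh).
\]
Only $v,h\le0.6\La$ contribute. By~\eqref{e:moment} the region $h\ge M$ contributes $O(\mu^2)$. For $h<M$ we replace $\psi(v+h)$ by $\psi(v)$. This also costs $O(\mu^2)$, because $\psi$ has Lipschitz constant $C/\La^2$. Thus for $|t|\le t_0$,
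\[
\hat q(t)=\hat A_0(t)\int\zeta(v)e^{itv}J(dv)+O(\mu^2)=\hat A_0(t)\,e^{it\La}\,\overline{\hat q(t)}+O(\mu^2).
\]
By~\eqref{e:quad}, \eqref{e:crude} and $f\le1+C\sqrt\mu$, we have $1-|\hat A_0(t)|\ge c|t|$ for $C\sqrt\mu\le|t|\le t_0$. There $|\hat q(t)|\le C\mu^{3/2}$. For smaller $t$ we use $|\hat q(t)|\le|q|\le C\mu$. Esseen's concentration inequality $q(I)\le C\int_{-t_0}^{t_0}|\hat q|$ now proves b).

c) By~\eqref{e:mecke},
\[
A[z,\infty)\le\frac1z\int A[z-v,\infty)\,vJ_0(dv),
\]
and $J_0$ lives on $[0,M+1]$. Note that $y_0\le\La^{1/4}$. Take $z=M-2y_0$. By a) and~\eqref{e:moment} the range $v\le M-3y_0$ contributes at most $C\mu A[y_0,\infty)\le C\mu^{5/4}$. By b) the rest contributes at most $Cy_0\mu^{3/2}$. So $A[M-2y_0,\infty)\le C\mu^{5/4}$, which contains the first bound. Taking $z=\La-y_0$ then gives the third. Taking $z=0.9\La$ and using $A[0.3\La,\infty)\le C\mu$ gives the second.

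d) By b), $\alpha\le C\mu^{3/2}$. For $s\in\Omega$ we have $e^{is\La}=1$, so~\eqref{e:phi} and c) give
\[
\int\phi_s(\La-h)A_1(dh)=\overline{\hat A_1(s)}+O\big((1+|s|)\mu^{9/4}\big).
\]
We may assume that $(1+|s|)\mu^{9/4}\le1$. The claim follows from~\eqref{e:master} and
\[
|\hat A_0+\hat A_1|^2e^{-2\re\hat A_1}=f-B+O(|A_1|^2).
\]
\end{proof}

The factor $\hat A_0-1$ in $B$ lets us improve the tail bound. Put
\[
T(y)=\int\min(h/y,1)A(dh)=\frac1y\int_0^yA[v,\infty)\,dv .
\]

\begin{lemma}\label{l:boot}
There is $\mu_0>0$ such that every admissible fixed point with $\mu\le\mu_0$ satisfies the conclusions of Lemma~\ref{l:circle} and
\[
T(y)\le C\Big(m_++\frac{\ln y}y+\mu^{9/8}\Big)\quad(y\ge2),\qquad\mu\le C\Big(m_++\frac{\ln\La}\La\Big).
\]
\end{lemma}

\begin{proof}
Let $v$ exceed a large constant, and let $s\in\Omega$ with $|s|\le8\pi/v$. Then $|1-\hat A_0(s)|\le|m|+CT(v)$. By Lemma~\ref{l:circle}c) and d), together with~\eqref{e:DE}, \eqref{e:quad} and~\eqref{e:convex},
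\[
c\Delta(s)^2-\frac m{1+m}\Delta(s)\le C\big(s^2+\mu^{5/4}|m|+\mu^{5/4}T(v)+\mu^{9/4}\big).
\]
If $m\ge0$ we use $\mu^{5/4}m\le m^2+\mu^{5/2}$. If $m<0$, then either $\Delta(s)=O(\mu^{5/4})$ or the linear term on the left absorbs $C\mu^{5/4}|m|$. In all cases~\eqref{e:tail} gives
\[
A[v,\infty)\le C\Big(m_++\frac1{1+v}+\mu^{9/8}+\mu^{5/8}\sqrt{T(v)}\Big),
\]
and this is trivial for bounded $v$. Average over $v\in(0,y)$, using $T(v)\le(y/v)T(y)$, to get
\[
T(y)\le C\Big(m_++\frac{\ln y}y+\mu^{9/8}+\mu^{5/8}\sqrt{T(y)}\Big).
\]
This implies the first claim.

For $v\ge1$ we have $A[v,\infty)\ge|A|(1-e^{-J_0[v,\infty)})\ge cJ_0[v,\infty)$. Hence
\[
\La\mu\le1+\int h\,A_0(dh)+\int vJ_0(dv)\le C+C\La T(\La).
\]
Apply the first claim with $y=\La$, and absorb $C\mu^{9/8}$ by taking $\mu_0$ small.
\end{proof}

\subsubsection*{The critical solution}

We now construct fixed points with a prescribed value of $m$, leaving $b$ free.

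\begin{lemma}\label{l:exist}
For large $\La$ and every $m_0\in[0,1/\La]$ there is an admissible fixed point, for some $b$, with $\mu\le C\La^{-1}\ln\La$ and $m=m_0+O(\La^{-1.4})$.
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be continuous, equal to $1$ on $[0,M]$ and to $0$ beyond $M+1$. Consider the compact convex set of pairs $(b,P)$ with $b\in[0,2]$ and $P$ a law on $[1,\infty)$ of mean at most $e^{2\sqrt\lambda}$. Define $Q$ and $\mu$ from $(b,P)$ as before and put
\[
\Phi(b,P)=\max\Big\{(1+m_0)^{-1/2}\int\chi\,dQ,\ \frac\mu{\mu_0},\ \frac{|Q|}{10}\Big\}.
\]
This is continuous, since $\sqrt X$ is uniformly integrable on our set. Map $(b,P)$ to the pair consisting of the point of $[0,2]$ nearest to $b+1-\Phi$ and the law $\cS_bP$. By the Schauder--Tychonoff theorem this map has a fixed point, and there $P=\cS_bP$.

If $\Phi>1$ then $b=0$, and so $\Phi=1/(\La\mu_0)<1$. Hence $\Phi\le1$. It follows that $|Q|\le10$, $\E H\le C$ and $\int\chi\,dQ\ge b(1-C/\La)$. So $b<2$, which forces $\Phi=1$.

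Suppose that $b<\frac12e^{-10}$. Then $|Q|\le be^{|Q|}\le\frac12$ by~\eqref{e:Qhat}. The function $\tau$ is subadditive on $[0,\infty)$, so
\[
\int\tau\,dQ\le|Q|\int\tau\,dJ\le\frac12\int\tau\,dQ+C .
\]
Then $\mu\le C/\La$ and $\Phi<1$, a contradiction. So the fixed point is admissible, with $\mu\le\mu_0$ and $m\le m_0$.

Lemma~\ref{l:boot} gives $\mu\le C\La^{-1}\ln\La<\mu_0$. By~\eqref{e:QA}, $|Q|=|A|e^{|J_1|}\le e+o(1)<10$. Therefore $\int\chi\,dQ=\sqrt{1+m_0}$, and Lemma~\ref{l:circle}b) gives $m=m_0+O(\mu^{3/2})$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:const}a):}
Consider a sequence of admissible fixed points with $\mu\to0$. By Lemma~\ref{l:circle}a) the measures $A$ and $w$ are tight, and every limit point of $(b,w)$ is a solution of mass at most one. Lemma~\ref{l:exist} with $m_0=0$ thus gives a solution $(b_*,w_*)$ of mass one. It is unique by Lemma~\ref{l:max}b).

Let $f_*$ and $E_*$ be its functions. Then $E_*(0)=0$ and $f_*=G(E_*)$. The map $z\mapsto G(z^2/2)=1-z+O(z^2)$ is smooth for $z\ge0$. By~\eqref{e:quad}, $f_*$ is smooth on $[0,t_0]$ and $f_*(t)=1-a_*|t|+O(t^2)$ with $a_*=\sqrt{E_*''(0)}>0$. \hfill$\Box$\medskip

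We record three consequences. First, $(b,w)\to(b_*,w_*)$ along every sequence of admissible fixed points with $\mu\to0$ and $m\to0$.

Second, Lemma~\ref{l:decay} with $\epsilon=0$ shows that $f_*$ tends to zero at infinity. So $w_*$ is not a lattice measure and $f_*<1$ away from $0$. Thus $E_*(t)\ge c|t|^{1/10}$ for $|t|\ge t_0$. From $f_*'=-f_*E_*'/(1-f_*)$ we see that $f_*$ is smooth on $[0,\infty)$, and that it and all its derivatives decay faster than any power.

Third, $c_*=b_*^{-2}$, so $\ln c_*=1-\int K_0\,dw_*$. We have $K_0(u)=(z-1)/(z+1)$ with $z=(1+e^u)^{-1/2}+(1+e^{-u})^{-1/2}\in(1,\sqrt2]$. Hence $2\sqrt2-2\le\ln c_*<1$, and in particular $\frac12<b_*<1$.

Now put $W_*=f_*/(1-f_*)$ and define an operator on $\cX$ by
\[
\cL\xi=\xi+\frac1{2\pi}\int\hat K(s)\,W_*(s)\big(\xi(s)-\xi(0)\big)\,ds .
\]

\begin{lemma}\label{l:linear}
The operator $\cL$ has a bounded inverse. Theorem~\ref{t:const}b) holds, and $\kappa_0$ is the value at $t=0$ of the function $\cL^{-1}\hat K(0)$.
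\end{lemma}

\begin{proof}
A bounded sequence in $\cX$ has a locally uniformly convergent subsequence, along which the integral converges in norm by dominated convergence. So $\cL$ is the identity plus a compact operator, and it is invertible if it is injective.

Suppose that $\cL\xi=z\hat K(0)$ with $z\in\R$. The function $-W_*(\xi-\xi(0))$ is even, vanishes at $0$, and is square integrable together with its derivative. So it equals $\hat v$ for an even $v\in L^1$ with $\int v=0$. Our equation reads $\xi(t)=\int K_tv+z\int K_t$. Hence
\[
\hat v(t)=f_*(t)\Big(2\re\int\phi_tv+\xi(0)-z\int K_t\Big).
\]
Applying~\eqref{e:Theta} to $e^{-\epsilon|u|}du$ and letting $\epsilon\to0$ shows that $\int K_t$ is $1+4t^2$ times the Fourier transform of the positive integrable function $1-\Theta1$. So by~\eqref{e:Theta}, $V=\Gamma*v$ satisfies
\begin{equation}\label{e:V}
V=w_**\big(\Theta V+\xi(0)\Gamma-z(1-\Theta1)\big),\qquad\int V=0 .
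\end{equation}

If $z=0$, Lemma~\ref{l:max}a) shows that $V$ has constant sign. So $V=0$, then $\xi(0)=0$, and then $\xi=0$. This proves that $\cL$ is injective. Applied to a difference of two pairs, the same argument proves the uniqueness in Theorem~\ref{t:const}b).

Taking $z=1$ in~\eqref{e:V} gives existence, with $\kappa_0=\xi(0)$. If $\kappa_0\le0$, then Lemma~\ref{l:max}a) gives $V\le0$ and so $V=0$. But then the right side of~\eqref{e:V} is strictly negative. Hence $\kappa_0>0$.
\end{proof}

\subsubsection*{The correction terms}

The next proposition is the heart of the proof. It expresses $b$ in terms of $m$.

\begin{proposition}\label{p:expansion}
Consider a sequence of admissible fixed points with $\mu\to0$ and $m\to0$. Put $\eps=|m|+1/\La$ and $\ell=\ln(1/\eps)$. Then eventually
\[
2\ln\frac b{b_*}=\kappa_0\Big(\frac{\pi a_*}{3\La^2}+\frac m\La-\frac{m^2\ell}{2\pi a_*}\Big)+O\big(m^2+\La^{-2.05}\big).
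\]
\end{proposition}

\begin{proof}
Put $\gamma=2\ln(b/b_*)$ and $\xi=E-E_*$, so that $\xi+\gamma=\int K\,d(w-w_*)$. Since $(b,w)\to(b_*,w_*)$ and $K$ is bounded and Lipschitz, $\|\xi\|\to0$. Write
\[
\delta(s)=\min(\eps+|s|,1),\qquad\Omega'=\{s\in\Omega:\eps^{1.08}\le|s|\le\eps^{-2}\}.
\]
We will use repeatedly that $\La^{-1}\sum_{s\in\Omega}(1+|s|)^{-2}/\delta(s)\le C\ell$.

Lemma~\ref{l:boot} gives $\mu\le C\eps\ell$. Applied with $y=1/\max(\eps,|s'|)$, it also gives
\begin{equation}\label{e:modulus}
|\hat A_0(s+s')-\hat A_0(s)|+|f(s+s')-f(s)|\le C(\eps+|s'|)\ell\qquad(s,s'\in\R).
\end{equation}
In particular $|1-\hat A_0|\le C\ell\delta$. So by Lemma~\ref{l:circle}, $\psi=f-F$ satisfies
\begin{equation}\label{e:psi}
\psi(s)=B(s)+O\big((1+|s|)\eps^{2.2}\big),\qquad|B(s)|\le\eps^{1.2}\delta(s)\qquad(s\in\Omega).
\end{equation}

\emph{Step 1: the size of $E$.} By~\eqref{e:DE} and~\eqref{e:psi} at $s=0$,
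\begin{equation}\label{e:E0}
\xi(0)=E(0)=m^2/2+O(\eps^{2.2}).
\end{equation}
Every $s\in\Omega'$ has $|s|\ge2\pi/\La$. So~\eqref{e:quad} gives $E(s)\asymp m^2+s^2\asymp\delta(s)^2$ for $s\in\Omega'$ with $|s|\le t_0$.

By~\eqref{e:quad}, \eqref{e:crude} and $f\le1+m$, we have $f(t)=1-\sqrt{E''(0)}\,|t|+O(t^2+\eps^{1/3})$ for all $t$. Lemma~\ref{l:decay} and the locally uniform convergence $E\to E_*$ therefore give $E(s)\ge c|s|^{1/10}$ for $t_0\le|s|\le\eps^{-2}$.

\emph{Step 2: solving for $f$.} Let $s\in\Omega'$. By~\eqref{e:DE}, $D(F(s))=E(s)-\psi(s)$. If $F(s)>1$, then $F(s)\le F(0)$ would give $E(s)-E(0)\le\psi(s)-\psi(0)$. For $|s|\le t_0$ the left side is at least $cs^2$ and the right side is $O(\eps^{1.2}\delta(s))=o(s^2)$. For $|s|>t_0$ the left side is at least $c$ and the right side is $o(1)$. Hence $F(s)\le1$, and $f=\psi+G(E-\psi)$ on $\Omega'$.

On $\Omega'$ we have $\psi=o(\delta^2)$ and $1-G(E)\asymp\delta$. Taylor's theorem gives
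\[
f=G(E)+\frac{\psi}{1-G(E)}+O(\psi^2/\delta^3).
\]
So $1-f\asymp\delta$, and we may replace the denominator by $1-f$ within the same error. By~\eqref{e:psi},
\begin{equation}\label{e:fsolved}
f-f_*=-W\xi+\frac B{1-f}+O\Big(\frac{(1+|s|)\eps^{2.2}}{\delta}\Big)\qquad\text{on }\Omega',
\end{equation}
where $W(s)=\int_0^1|G'(E_*(s)+v\xi(s))|\,dv$.

\emph{Step 3: the term $B$ averages out.} We claim that
\begin{equation}\label{e:osc}
\Big\|\frac1\La\sum_{s\in\Omega'}\hat K(s)\frac{B(s)}{1-f(s)}\Big\|\le C\eps^{2.2}.
\end{equation}
Let $Y=\hat K\,\overline{\hat A_0}(\hat A_0-1)/(1-f)$ on $\Omega'$, and $Y=0$ on the rest of $\Omega$. Put $Z(h)=\La^{-1}\sum_sY(s)e^{ish}$. The sum in~\eqref{e:osc} is $2\re\int Z\,dA_1$. We have $\|Y(s)\|\le C\ell(1+|s|)^{-3}$, so $\|Z\|\le C\ell$.

Let $s'\in\Omega$ with $|s'|\le1$. If $s$ and $s+s'$ both lie in $\Omega'$, then~\eqref{e:K} and~\eqref{e:modulus} give
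\[
\|Y(s+s')-Y(s)\|\le\frac{C\ell^2(\eps+|s'|)}{(1+|s|)^3\,\delta(s)}.
\]
The terms in which only one of them lies in $\Omega'$ contribute $O(\eps\ell)$ to the sum below. So
\[
|1-e^{is'h}|\,\|Z(h)\|\le\frac1\La\sum_{s\in\Omega}\|Y(s+s')-Y(s)\|\le C\ell^3(\eps+|s'|).
\]
For $M\le h\le\La-y_0$ choose $s'\in\Omega$ with $s'(\La-h)\in[\pi/2,\pi]$. This gives $\|Z(h)\|\le C\ell^3(\eps+1/(\La-h))$. Split the integral at $0.9\La$ and at $\La-y_0$. By Lemma~\ref{l:circle}c),
\[
\int\|Z\|\,dA_1\le C\big(\ell^3\eps\mu^{5/4}+\ell^3(\eps+\mu^{1/4})\mu^2+\ell\mu^{9/4}\big),
\]
which proves~\eqref{e:osc}.

\emph{Step 4: the sum and the integral.} Since $w$ lives on $[-M,M]$, Poisson summation and~\eqref{e:K} give
\[
\int K\,dw=\frac1\La\sum_{s\in\Omega}\hat K(s)f(s)+O(e^{-\La/6}).
\]
The even function $\hat Kf_*$ is smooth and rapidly decaying on $[0,\infty)$, with right derivative $-a_*\hat K(0)$ at $0$. The Euler--Maclaurin formula with step $2\pi/\La$ gives
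\[
\int K\,dw_*=\frac1{2\pi}\int\hat Kf_*=\frac1\La\sum_{s\in\Omega}\hat K(s)f_*(s)-\frac{\pi a_*}{3\La^2}\hat K(0)+O(\La^{-3}).
\]
Subtract these. The frequency $s=0$ contributes $(m/\La)\hat K(0)$. For $0<|s|<\eps^{1.08}$ we have $|f-f_*|\le C\eps\ell$, and these frequencies contribute $O(\eps^{2.08}\ell)$. Those with $|s|>\eps^{-2}$ contribute $O(\eps^4)$. With~\eqref{e:fsolved} and~\eqref{e:osc} we obtain, in $\cX$,
\begin{equation}\label{e:closed}
\xi+\gamma+\frac1\La\sum_{s\in\Omega'}\hat K(s)W(s)\xi(s)=\Big(\frac{\pi a_*}{3\La^2}+\frac m\La\Big)\hat K(0)+O(\eps^{2.05}).
\end{equation}

\emph{Step 5: inverting.} Let $\xi_0=\xi-\xi(0)$. For $|s|\le t_0$ we have $|\xi_0(s)|\le C\|\xi\|s^2$, since $\xi$ is even. For $s\in\Omega'$, Step~1 and the formulas for $G'$ and $G''$ give
\begin{align*}
W&\le C/\delta,&|W-W_*|&\le C(\eps^2+\|\xi\|s^2)/|s|^3&&(|s|\le t_0),\\
W&\le Ce^{-c|s|^{1/10}},&|W-W_*|&\le C\|\xi\|e^{-c|s|^{1/10}}&&(|s|>t_0).
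\end{align*}
We use the bound on $W$ for $|s|\le\eps$, and the bounds on $W-W_*$ for larger $s$. As $W_*(s)=1/(a_*|s|)+O(1)$ near $0$, we find that
\[
S:=\frac1\La\sum_{\Omega'}W=\frac\ell{\pi a_*}+O(1+\ell\|\xi\|),\qquad\frac1\La\sum_{\Omega'}\hat KW=S\hat K(0)+O(1).
\]
The derivative of $\hat KW_*\xi_0$ has integrable norm, with integral $O(\|\xi\|)$. So the same splitting gives
\[
\frac1\La\sum_{\Omega'}\hat KW\xi_0=\frac1{2\pi}\int\hat KW_*\xi_0+O\big((\eps+\|\xi\|)\|\xi\|\big).
\]
In view of~\eqref{e:E0}, equation~\eqref{e:closed} becomes
\[
\cL(\xi_0+\gamma)=z\hat K(0)+O\big(m^2+\eps^{2.05}+(\eps+\|\xi\|)\|\xi\|\big),\qquad z=\frac{\pi a_*}{3\La^2}+\frac m\La-S\xi(0).
\]
Here $z=O(\eps^2\ell)$ and $\|\xi\|\to0$, so Lemma~\ref{l:linear} gives $\|\xi\|=O(\eps^2\ell)$. Now apply $\cL^{-1}$ and evaluate at $t=0$ to get $\gamma=\kappa_0z+O(m^2+\eps^{2.05})$. It remains to insert~\eqref{e:E0} and the value of $S$, and to note that $\eps^{2.05}\le C(m^2+\La^{-2.05})$.
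\end{proof}

\subsubsection*{Locating the threshold}

To prove non-reconstruction we must also exclude admissible fixed points for which $\mu$ is not small.

\begin{lemma}\label{l:soft}
If a sequence of admissible fixed points has $\La\to\infty$ and
\[
\lim_{R\to\infty}\liminf Q[0,R]\ge1,
\]
then $\mu\to0$.
\end{lemma}

\begin{proof}
Any subsequence has a further subsequence along which $Q\to Q_\infty$ and $N(M+\cdot)\to q$ vaguely, and along which the limits
\[
\beta_-=\lim_{R\to\infty}\lim N(R,M-R),\qquad\beta_+=\lim_{R\to\infty}\lim N(M+R,\La-R)
\]
exist, with $R$ an integer. We have $|Q_\infty|\ge1$. Both $N(R,\La-R)$ and $Q(R,\La-R)$ have the iterated limit $\beta=\beta_-+|q|+\beta_+$. It suffices to show that $\beta=0$.

Let $J^R$ be the restriction of $J$ to $(R,\infty)$. Configurations with exactly one or two jumps larger than $R$ show that
\[
Q\ge Q|_{[0,R]}*\big(J^R+\tfrac12J^R*J^R\big).
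\]
One point in $(3R,\La-3R)$, or two points in $(3R,M-3R)$, give a total in $(R,\La-R)$. Hence $\beta\ge\beta+\beta_-^2/2$, and $\beta_-=0$. One point in $(M+3R,\La-3R)$ gives a total in $(M+R,\La-R)$, and this interval has $Q$-measure $N(R,M-R)$. Hence $\beta_+\le\beta_-=0$.

One point near $M$ gives $\check q\ge Q_\infty*q$. Suppose that $q\ne0$. Comparing masses, equality holds and $|Q_\infty|=1$. Taking Fourier transforms gives $|\hat Q_\infty|=1$ near $0$, so $Q_\infty$ is a point mass. As $\E H\le C$, the variable $H$ then converges in law to a constant. But $Q\ge A_0*J_1$ and~\eqref{e:local} give $N[-R_0-1,R_0]\ge c$. So for a small fixed $t>0$,
\[
|\E e^{itH}|=\exp\Big(-\int(1-\cos tj)\,d\nu\Big)\le1-c ,
\]
a contradiction. Hence $q=0$.
\end{proof}

\begin{theorem}\label{t:poisson}
For large $\La$, the supremum $b_\La$ of the values of $b$ for which $\cS_b$ has an admissible fixed point satisfies
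\[
2\ln\frac{b_\La}{b_*}=\frac{\pi a_*\kappa_0}{3\La^2}\Big(1+\frac3{2\ln\La}+O\Big(\frac1{\ln^2\La}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Let $(b',P')$ be the fixed point given by Lemma~\ref{l:exist} with $m_0=\pi a_*/(\La\ln\La)$. By Proposition~\ref{p:expansion}, $b'$ has the stated expansion. This proves the lower bound.

For the upper bound, consider any sequence of admissible fixed points $(b,P)$ with $\La\to\infty$ and $b\ge b'$. Let $P''=P^{\min}_{b'}$, and mark the quantities attached to $P'$ and $P''$ with primes. We have $P''\preceq P'$ and $P''\preceq P$, and in particular $P''$ is admissible. Since $(\Gamma*Q)(v)=\frac b4e^{-v/2}u_P(e^v)$,
\[
\Gamma*Q''\le\Gamma*Q',\qquad\Gamma*Q''\le\Gamma*Q .
\]
Integrating the first inequality against the Lipschitz function $\tau$ gives $\mu''\le\mu'+C/\La\to0$. Every limit point of $(b',w'')$ is thus a solution with parameter $b_*$ and mass at most one. By Lemma~\ref{l:max}b), $w''\to w_*$. As the measures $A''$ are tight, $\lim_R\liminf Q''[0,R]=1$.

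Integrating the second inequality over $(-\infty,R]$ now shows that $Q$ satisfies the hypothesis of Lemma~\ref{l:soft}. So $\mu\to0$. Also $m\to0$, because $m\le C\sqrt\mu$ and $\liminf|A_0|\ge1$. Proposition~\ref{p:expansion} gives
\[
2\ln\frac b{b_*}\le\kappa_0\Big(\frac{\pi a_*}{3\La^2}+\frac m\La-\frac{m^2(\ell-C)}{2\pi a_*}\Big)+C\La^{-2.05}.
\]
If $|m|\ge1/\La$, the two terms containing $m$ have a negative sum, since $\ell\to\infty$. Otherwise $\ell=\ln\La+O(1)$, and maximizing the quadratic bounds their sum by $\pi a_*/(2\La^2(\ln\La-C))$. This proves the upper bound.
\end{proof}

We can now return to the tree. For a real constant $C_1$ let
\[
\lambda=c_*\ln^2k\left[1-\frac\kappa{(\ln\ln k)^2}\Big(1+\frac3{2\ln\ln\ln k}+\frac{C_1}{(\ln\ln\ln k)^2}\Big)\right].
\]
Then $k\omega=\ln k+O(\ln\ln k)$, $\La=2\ln\ln k+O(1)$ and $\ln\La=\ln\ln\ln k+O(1)$. Recall that $c_*=b_*^{-2}$ and $\kappa=\pi a_*\kappa_0/12$. By Theorem~\ref{t:poisson}, the parameters $b_\pm$ of Lemma~\ref{l:tree} satisfy
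\[
2\ln\frac{b_\pm}{b_\La}=\frac{\kappa\,C_1+O(1)}{(\ln\ln k)^2(\ln\ln\ln k)^2}
\]
for large $k$, where the implied constant does not depend on $C_1$.

If $C_1$ is large and positive, then $b_->b_\La$ and $b_-\in[\frac12,1]$. So $P^{\min}_{b_-}$ is not admissible, and Lemma~\ref{l:dich} gives $\E[\lambda/(X+\lambda)]\le\lambda e^{-\sqrt\lambda/128}\le\frac14$ under it. By Lemma~\ref{l:tree}b) there is non-reconstruction.

If $C_1$ is large and negative, then $b_+<b_\La$. So $P^{\min}_{b_+}$ lies below an admissible fixed point, and $\E\sqrt X\le C$ under it. By Lemma~\ref{l:tree}a) there is reconstruction. Hence $\lambda_R(k)$ lies between these two values of $\lambda$, and Theorem~\ref{t:main} follows.

\end{document}
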